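\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dis}{\mathrm{dis}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Good Disjunction Codes and the Limits of Coded Computation over Noisy Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disjunction code lets a receiver compute the componentwise OR of $\ell$-bit messages held by $R$ transmitters, without feedback and with block error probability at most $\delta$ for all messages. Frey, Bjelakovi\'c and Sta\'nczak asked which multiple access channels have such codes of constant rate. We answer this, uniformly in $R$, for binary-input channels whose output depends on the number $s$ of transmitted ones with a monotone likelihood ratio, provided that the total variation distance $\gamma_s$ between consecutive output laws converges. Constant rate is possible if and only if $\lim\gamma_s>0$ or some $\gamma_s$ equals $1$. The positive part uses an efficiently decodable code for integer sums, which also has constant rate under additive sub-gaussian noise. The negative part is a converse for arbitrary codes and for every function of $R$ bits that depends on all its arguments. On the OR channel with two-sided noise, the peak-limited Poisson channel with dark current, and peak-limited fast Rayleigh and Rician channels with unknown gains, every such function needs $\Omega(\ell\min\{R/\log R,\log(\ell/\delta)\})$ channel uses for $\delta\le1/3$. On these channels, coded computation can therefore exceed the rate of time division by at most a factor $O(\log R)$.
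\end{abstract}

\section{Introduction}

\subsection{Motivation}
Coded computation uses the superposition of signals on a multiple access channel (MAC) to evaluate a function of many messages without decoding them individually. Its appeal in large networks is that the cost may be nearly independent of the number $R$ of transmitters.

Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} reduced the detection of active users to the computation of $\ell$ disjunctions over a MAC. Their main bound assumes codes that do this reliably in $O(\ell)$ channel uses. They gave a repetition code, which needs order $\ell\log(\ell/\delta)$ uses for block error $\delta$, and left two problems open: to find codes of constant rate, and to classify the channels that have them.

The natural first candidate is the OR channel. Without noise it computes disjunctions at rate $1$ for every $R$, and one might expect a little noise to cost a constant factor. We show that it costs a factor of almost $R$. Our results concern worst-case messages, block error and codes without feedback, as in~\cite{FBS}.
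\begin{enumerate}
\item \emph{Construction.} On the additive sub-gaussian channels of~\cite{FBS}, one code of constant rate computes the disjunction, and even the integer sum, for all $R$ (Theorem~\ref{thm:code} and Corollary~\ref{cor:subgauss}).
\item \emph{Converse.} On interference-limited channels, which include the noisy OR, Poisson and fading channels specified in Section~\ref{sec:examples}, every function that depends on all of its $R$ binary arguments has capacity between $\Omega(1/R)$ and $O(\log R/R)$. For disjunctions, repetition is optimal up to a constant factor whenever $\delta\le1/3$ and $\log(\ell/\delta)\le R/\log R$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This is our main result.
\item \emph{Classification.} Consider a monotone counting channel whose ability to distinguish $s$ from $s+1$ senders has a limit as $s\to\infty$. It has disjunction codes of constant rate exactly when this limit is positive or the channel contains a noiseless threshold (Theorem~\ref{thm:class}).
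\end{enumerate}
We do not close the gap of $\log R$ in the second result, and we do not classify arbitrary MACs.

\subsection{Related Work}
Computation codes go back to K\"orner and Marton~\cite{KM} and to Nazer and Gastpar~\cite{NG}. On Gaussian networks, symmetric functions can be computed at a rate of order $1/\log R$~\cite{JWG}. Wang, Jeon and Gastpar~\cite{WJG} obtain a constant rate for type-threshold functions such as the disjunction, but use interaction and independent sources. Egger et al.~\cite{Egger} ask for sum codes that combine a positive rate with error protection independent of the number of users. Our construction has both properties. It joins three known ideas: Spielman's recursion~\cite{Spielman}, majority decoding of expander measurements~\cite{XH}, and the digitwise representation of checksums used by Roth~\cite{Roth}.

The closest converse is due to Efremenko, Kol and Saxena~\cite{EKS}. They prove that noise on the OR channel can force an overhead of order $\log R$. Their model allows interaction, and there this order is tight. Without feedback, we obtain an overhead of order $R/\log R$ for long blocks. Negative results for computing on separately encoded operands begin with Elias~\cite{Elias}, under restrictions on the decoder. For linear codes, the Singleton bound for componentwise products~\cite{Rand} exhibits a rate loss of order $R$. We make no structural assumption on the encoders or the decoder.

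Karamchandani, Niesen and Diggavi~\cite{KND} show that separating communication from computation is essentially optimal for most functions over two-user deterministic MACs. Our converse treats many users and every function, including the one to which the channel is matched. This is the difficult case. In a sum, each bit matters whatever the other bits are, so one can study independent uniform messages. In a disjunction, a bit matters only when all others are zero, and the encoders could try to stay out of its way in just that event.

The proof uses the entropy proof of the level-one inequality~\cite{IMR} and the information bound on selection bias of Russo and Zou~\cite{RZ}. The decoys in Lemma~\ref{lem:decoy} play the role of the ghost sample in~\cite{SZ}.

\subsection{Outline}
Section~\ref{sec:problem} defines the codes and channels. Section~\ref{sec:scheme} constructs the sum code, and Section~\ref{sec:analysis} proves the converse. Section~\ref{sec:examples} verifies its hypotheses for standard channels. Section~\ref{sec:class} proves the classification.

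\subsection{Notation}
Logarithms are natural unless a base is shown, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. For $F:\{0,1\}^\ell\to\mathbb{R}$ we write $F=\sum_{T\subseteq[\ell]}\hat F(T)\chi_T$, where $\chi_T(u)=\prod_{j\in T}(-1)^{u_j}$. A channel is a \emph{degraded version} of another if it is obtained by applying a stochastic kernel to the output of the latter.

\section{Problem Statement and Objectives}
\label{sec:problem}
By a \emph{channel} we mean a family of memoryless MACs, one for each number $R$ of transmitters, with a common input alphabet $\cX$.

\begin{definition}
Let $f$ be a function on $\{0,1\}^R$. An \emph{$(n,\ell,\delta)$-code for $f$} consists of encoders $E_r:\{0,1\}^\ell\to\cX^n$, $r\in[R]$, and a decoder. For all messages $x_1,\dots,x_R\in\{0,1\}^\ell$, the decoder must recover
\[
\big(f(x_{1,j},\dots,x_{R,j})\big)_{j\in[\ell]}
\]
from the $n$ channel outputs with probability at least $1-\delta$. The least possible $n$ is denoted by $n^*(f,\ell,\delta)$, and the \emph{capacity} for $f$ is
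\[
\mathsf{C}(f)=\inf_{\delta>0}\ \liminf_{\ell\to\infty}\ \frac{\ell}{n^*(f,\ell,\delta)}.
\]
\end{definition}
For the disjunction $\dis_R$ of $R$ bits, these are the disjunction codes of~\cite{FBS}. If $R$ is fixed, time division has positive rate as soon as each transmitter can communicate at all. In activity detection, however, $R$ is the size of the whole network, so the rate has to be uniform in $R$. We say that a channel has \emph{good disjunction codes} if $\liminf_{R\to\infty}\mathsf{C}(\dis_R)>0$.

\begin{Prob}
Decide whether a channel has good disjunction codes. If it does, construct them. If it does not, determine how fast $\mathsf{C}(\dis_R)$ decays.
\end{Prob}

For the converse we describe how the channel looks to one transmitter. Fix a cost function $b:\cX\to[0,1]$ and a symbol $0\in\cX$ with $b(0)=0$. Let $\xi$ be an assignment of inputs to all transmitters but one. We write $W_\xi(\cdot|x)$ for the output law when the remaining transmitter sends $x$. The \emph{load} $|\xi|$ is the total cost of the inputs in $\xi$.

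\begin{definition}
\label{def:regular}
A channel is \emph{regular} with constants $\kappa\ge1$ and $\kappa_0\ge0$ if the following hold, with $\kappa$, $\kappa_0$ and $V_\sigma$ independent of $R$.
\begin{itemize}
\item[a)] For each $\sigma\ge0$ there is a point-to-point channel $V_\sigma$ such that $W_\xi$ is a degraded version of $V_\sigma$ whenever $|\xi|\ge\sigma$. Its capacity-cost function
\[
\Gamma(\sigma,p)=\sup\{I(X;Y):\ Y\sim V_\sigma(\cdot|X),\ \E b(X)\le p\}
\]
satisfies $\Gamma(0,1)\le\kappa$.
\item[b)] For each $\xi$ there is a law $Q_\xi$ such that, for all $x\in\cX$, we have $Q_\xi\ll W_\xi(\cdot|x)$ and
\begin{equation}
\label{eq:noise}
\log\int\Big(\frac{dQ_\xi}{dW_\xi(\cdot|x)}\Big)^2dW_\xi(\cdot|x)\le\kappa_0+\kappa b(x).
\end{equation}
\end{itemize}
\end{definition}
Condition a) limits what one transmitter can convey through a given load. Condition b) says that the noise can hide its input, which excludes the noiseless OR channel. Recall that $\Gamma(\sigma,\cdot)$ is concave and nondecreasing.

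\begin{definition}
\label{def:limited}
A regular channel is \emph{interference-limited} if, in addition, the following hold.
\begin{itemize}
\item[c)] We have $\kappa_0=0$ and $\Gamma(\sigma,p)\le\kappa p/(1+\sigma)$ for all $\sigma$ and $p$.
\item[d)] There are an ``on'' symbol, an output event, and constants $\tau_0<\tau_1$ with the following property. If each transmitter sends $0$ or ``on'', the event has probability at most $\tau_0$ when all send $0$, and at least $\tau_1$ otherwise.
\end{itemize}
\end{definition}
Condition d) is used only for achievability.

\section{Scheme}
\label{sec:scheme}
We construct a binary code whose error correction survives the addition of any number of codewords. All sums in this section are over the integers.

\begin{theorem}
\label{thm:code}
There is an absolute constant $\rho>0$ such that for every $\ell$ there is a map $E:\{0,1\}^\ell\to\{0,1\}^n$, $n\le8\ell$, with the following property. For every $R$ and all messages, $\sum_rx_r$ can be recovered from any integer vector that differs from $\sum_rE(x_r)$ in at most $\rho\ell$ entries. The encoder and decoder do not depend on $R$, and use $O(\ell)$ and $O(\ell\log(2\ell))$ integer operations, respectively.
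\end{theorem}

\begin{cor}
\label{cor:subgauss}
Let $Y_t=\sum_rX_{r,t}+Z_t$ with $|X_{r,t}|\le\sqrt P$, where the $Z_t$ are independent and centered with sub-gaussian norm at most $K$. For all $\ell$ and $\delta\in(0,1)$, there is an $(n,\ell,\delta)$-code for the sum, and hence for the disjunction, with
\[
n=O\big((1+K^2/P)(\ell+\log(1/\delta))\big).
\]
The implied constant is absolute, and one code serves all $R$ and all such noise sequences.
\end{cor}

We need standard expander graphs. There are constants $\eta>0$ and $q_0$ such that, for each power of two $q\ge q_0$, some bipartite graph has $q$ left vertices of degree $64$, has $q/32$ right vertices (\emph{checks}), and gives every left set $T$ with $|T|\le2\eta q$ at least $62|T|$ neighbors. To see this, choose the neighborhoods independently and uniformly. The probability that some set of size $i$ fails is at most
\[
\binom qi2^{64i}\Big(\frac{64i}{q/32}\Big)^{2i}\le\Big(\frac{2^{86}e\,i}{q}\Big)^i,
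\]
and these bounds sum to less than $1$ over $1\le i\le2\eta q$ if $\eta$ is small. Fix such graphs, and let $M_q$ be their $(q/32)\times q$ adjacency matrices.

For powers of two $q$, the encoder $E^{(q)}:\{0,1\}^q\to\{0,1\}^{4q}$ is defined recursively. If $q<q_0$, it pads the message with zeros. Otherwise it proceeds as follows.
\begin{enumerate}
\item Write each entry of $M_qx$ in binary, using $\lceil\log_2(1+d)\rceil$ digits for a check of degree $d$. By concavity this takes at most $(q/32)(1+\log_22049)<q/2$ digits. Pad with zeros to obtain $g_q(x)\in\{0,1\}^{q/2}$.
\item Compute $y=E^{(q/2)}(g_q(x))\in\{0,1\}^{2q}$.
\item Output $E^{(q)}(x)=(x,\,y,\,g_{2q}(y))$.
\end{enumerate}
The map $g_q$ is not linear, but reassembling numbers from their digits is. Hence $\sum_rg_q(x_r)$ determines $M_q\sum_rx_r$, and one wrong entry of the former corrupts at most one entry of the latter.

\begin{lemma}
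\label{lem:reduce}
Suppose that $\sum_rx_r$ and $\sum_rg_q(x_r)$ are given with at most $w\le\eta q$ wrong entries each. Then $O(q)$ operations yield $\sum_rx_r$ with at most $w/2$ wrong entries.
\end{lemma}
\begin{proof}
Let $e$ be the error in the given version of $\sum_rx_r$. From the data we compute $M_qe+e'$, where $e'$ has at most $w$ nonzero entries. For each left vertex $j$, if more than $32$ of its checks show the same value, we subtract that value from entry $j$.

For the analysis we may take $w$ to be a positive integer. Call a check of $j$ \emph{clean} if it lies outside the support of $e'$ and has no neighbor other than $j$ in the support of $e$. A clean check shows $e_j$. So entry $j$ can be wrong afterwards only if at least $32$ of its checks are not clean.

If more than $w/2$ entries are wrong afterwards, choose a set $F$ of them with $w/2<|F|\le w$, and put $T=F\cup\operatorname{supp}e$. By expansion, at most $2(64-62)|T|\le8w$ edges from $T$ end in checks with several neighbors in $T$. At most $w$ of the other edges from $T$ end in the support of $e'$. Thus $32|F|\le9w$, a contradiction.
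\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Put $\rho=\min\{\eta,1/q_0\}$. We show by induction that $\rho q$ errors in $\sum_rE^{(q)}(x_r)$ can be tolerated. For $q<q_0$ there are no errors. Otherwise, Lemma~\ref{lem:reduce} applied to the last two blocks gives $\sum_ry_r$ with at most $\rho q/2$ errors. The induction hypothesis then gives $\sum_rg_q(x_r)$ exactly. Now $O(\log q)$ applications of Lemma~\ref{lem:reduce} remove all errors from the first block. The operation counts form geometric series. Finally, pad $\ell$ to a power of two $q<2\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgauss}]
Send each code bit $v$ times with amplitude $0$ or $\sqrt P$. The receiver averages, divides by $\sqrt P$ and rounds. By the sub-gaussian Hoeffding inequality~\cite[Proposition 5.10]{Vershynin}, each entry is wrong with probability at most $\pi=\exp(1-cvP/K^2)$, where $c>0$ is absolute. These events are independent, so for $\pi\le1$ the block error probability is at most
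\begin{equation}
\label{eq:block}
2^{8\ell}\pi^{\rho\ell}.
\end{equation}
It suffices to take $v=\lceil C(K^2/P)(1+\ell^{-1}\log(1/\delta))\rceil$ for a large absolute constant $C$.
\end{proof}

\begin{remark}
The scheme of~\cite{FBS} finds $k$ active users among $N+k$, with error at most $\varepsilon$, from $\lceil e(k+1)\log(N/\varepsilon)\rceil$ disjunctions. With Corollary~\ref{cor:subgauss} and fixed $K^2/P$, it takes $O(k\log(N/\varepsilon))$ channel uses for total error $2\varepsilon$. This removes the factor $\max\{\log k,\log\log N\}$ from the bound given there.
\end{remark}

\section{Analysis of Arbitrary Codes}
\label{sec:analysis}

\begin{theorem}
\label{thm:main}
For every interference-limited channel there is $c>0$ such that, if $R\ge2$ and $f$ depends on all of its $R$ arguments, then for all $\ell\ge1$ and $0<\delta\le1/3$,
\[
n^*(f,\ell,\delta)\ge c\,\ell\min\Big\{\frac{R}{\log R},\ \log\frac\ell\delta\Big\}.
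\]
\end{theorem}

\begin{cor}
\label{cor:main}
Under the same assumptions there is $C$, depending only on the channel, such that
\[
\frac1{CR}\le\mathsf{C}(f)\le\frac{C\log R}{R}.
\]
Moreover, $n^*(\dis_R,\ell,\delta)=\Theta(\ell\log(\ell/\delta))$ whenever $\log(\ell/\delta)\le R/\log R$.
\end{cor}

Both will follow from a bound for all regular channels. For an integer $m\ge2$, define
\[
\sigma_m(S)=\begin{cases}0,&S<100\log m,\\ S/4,&S\ge100\log m,\end{cases}
\qquad
\Lambda(m)=\sup_{0\le S\le m}\Gamma\big(\sigma_m(S),S/m\big).
\]
One may think of $\Lambda(m)$ as the rate available to one of $m$ transmitters that share the load equally.

\begin{prop}
\label{prop:converse}
Consider a regular channel. There is $m_0$, depending only on $\kappa$, with the following property. Suppose that $f$ depends on at least $m\ge m_0$ arguments and has an $(n,\ell,\delta)$-code with $0<\delta\le1/128$ and
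\begin{equation}
\label{eq:short}
n\le m\ell,\qquad n\Lambda(m)\le\ell/100.
\end{equation}
Then
\[
(\kappa+\kappa_0\log m)\,n\ge2^{-17}\,\ell\log\frac{\ell}{m^{11}\delta}.
\]
\end{prop}

The idea is as follows. Under~(\ref{eq:short}), some transmitter can convey only a small part of its message. We make its bits decisive on a sparse random set of coordinates that it does not know. The other transmitters must then clear the channel at times that reveal just those bits. Lemma~\ref{lem:exception} shows that they can do so only at times tied to individual coordinates, or on an exceptional set of small entropy. Lemma~\ref{lem:decoy} shows that the exceptional set cannot be aimed at the right bits. A typical decisive bit therefore relies on the times tied to it, and with too few such times the noise hides one of these bits.

Until the end of the proof of Proposition~\ref{prop:converse}, we fix a code as in its statement and assume that $f$ depends on arguments $1,\dots,m$. We take $m$ sufficiently large in terms of $\kappa$. The symbol $o(1)$ refers to $m\to\infty$ with $\kappa$ fixed, uniformly in everything else.

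\subsection{The Message Distribution}
For $u$ uniform on $\{0,1\}^\ell$, $s\in[m]$ and $t\in[n]$, put
\[
p_{s,t}=\E\,b(E_s(u)_t),\qquad S_t=\sum_{s\le m}p_{s,t},\qquad\sigma_t=\sigma_m(S_t).
\]
By concavity, the average of $\sum_t\Gamma(\sigma_t,p_{s,t})$ over $s\in[m]$ is at most $n\Lambda(m)\le\ell/100$. The average of $\sum_tp_{s,t}\log(m/S_t)$ is $\sum_t(S_t/m)\log(m/S_t)\le n/e$, where terms with $S_t=0$ are omitted. By Markov's inequality, at least $m/3$ indices $r\in[m]$ satisfy both
\begin{equation}
\label{eq:user}
\sum_t\Gamma(\sigma_t,p_{r,t})\le0.03\,\ell
\qquad\text{and}\qquad
\sum_tp_{r,t}\log\frac m{S_t}\le2n.
\end{equation}
Fix such an $r$. Choose $a\in\{0,1\}^R$ with $a_r=0$ such that flipping $a_r$ changes $f(a)$. Let $\mathbf a_s\in\{0,1\}^\ell$ be the constant vector with entries $a_s$.

Set $\alpha=m^{-4}$ and draw the messages as follows.
\begin{enumerate}
\item Include each $j\in[\ell]$ in a set $A$ independently with probability $\alpha$. Independently, draw $z$ uniformly from $\{0,1\}^\ell$.
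\item For $s\in[m]\setminus\{r\}$, let $u_s$ agree with $z$ on $A$ and have fresh uniform bits elsewhere. Set $x_s=u_s\oplus\mathbf a_s$. For $s>m$, set $x_s=\mathbf a_s$.
\item Draw $x_r$ uniformly, independently of $\omega=(A,z,(x_s)_{s\ne r})$.
\end{enumerate}
Call $j$ \emph{decisive} if $j\in A$ and $z_j=0$. In that case $x_{s,j}=a_s$ for all $s\ne r$, so the $j$th function value determines $x_{r,j}$. Let $\xi_t$ denote the inputs at time $t$ of the transmitters other than $r$. It is a function of $\omega$.

\subsection{When the Load Can Be Small}
The function
\[
F_t(u)=\sum_{s\le m}b\big(E_s(u\oplus\mathbf a_s)_t\big)
\]
takes values in $[0,m]$ and has mean $S_t$. If $\sigma_t>0$, put $c_{t,j}=\hat F_t(\{j\})/S_t$. The times \emph{tied} to coordinate $j$ form the deterministic set
\[
B_j=\{t:\ \sigma_t>0,\ |c_{t,j}|>1/32\}.
\]
We write $B_D=\bigcup_{j\in D}B_j$ for $D\subseteq[\ell]$, and $d_t=|\{j:t\in B_j\}|$. Thus $d_t=0$ if $\sigma_t=0$.

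\begin{lemma}
\label{lem:level}
If $\sigma_t>0$, then $\sum_jc_{t,j}^2\le2\log(m/S_t)$. In particular, $d_t\le2^{11}\log(m/S_t)\le2^{11}\log m$.
\end{lemma}
\begin{proof}
The law with density $F_t/S_t$ relative to the uniform law has relative entropy at most $\log(m/S_t)$. Since the uniform law is a product, this relative entropy is at least the sum of those of the $\ell$ marginals. By Pinsker's inequality, the $j$th of these is at least $c_{t,j}^2/2$.
\end{proof}

Define the \emph{exceptional set}
\[
U=\{t\notin B_A:\ |\xi_t|<\sigma_t\}.
\]

\begin{lemma}
\label{lem:exception}
For every $t$ we have $\Prb(t\in U)\le3m^{-6}$. Consequently, $\E|U|=o(1)\ell$ and $H(U)=o(1)\alpha\ell$.
\end{lemma}
\begin{proof}
We may assume $\sigma_t>0$, so that $S_t\ge100\log m$. Given $(A,z)$, the total cost at time $t$ of the transmitters in $[m]\setminus\{r\}$ is a sum of independent variables in $[0,1]$. It is at most $|\xi_t|$. Its conditional mean is at least
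\[
\sum_{T\subseteq A}\hat F_t(T)\chi_T(z)-1,
\]
because the sum is the mean of $F_t$ on the subcube that agrees with $z$ on $A$, and the term $s=r$ of $F_t$ is at most $1$. If $t\notin B_A$, this expression equals $S_t(1+G_1+G_2)-1$, where
\[
G_1=\sum_{j:\,t\notin B_j}\ind\{j\in A\}\,c_{t,j}(-1)^{z_j},\qquad
G_2=\frac1{S_t}\sum_{T\subseteq A,\ |T|\ge2}\hat F_t(T)\chi_T(z).
\]

By orthogonality and Parseval's identity,
\[
\E G_2^2=S_t^{-2}\sum_{|T|\ge2}\alpha^{|T|}\hat F_t(T)^2\le\alpha^2m^2/S_t^2.
\]
As $S_t\ge8$, Chebyshev's inequality gives $\Prb(G_2\le-1/8)\le m^{-6}$.

For $G_1$, let $v=64\log m$. If $|c|\le1/32$, then $\cosh(vc)-1\le(32c)^2(\cosh(v/32)-1)\le2^9m^2c^2$. Independence and Lemma~\ref{lem:level} give
\[
\E e^{-vG_1}=\prod_{j:\,t\notin B_j}\big(1+\alpha(\cosh(vc_{t,j})-1)\big)\le\exp(2^{10}m^{-2}\log m)\le2.
\]
Hence $\Prb(G_1\le-1/8)\le2m^{-8}\le m^{-6}$.

If $t\notin B_A$ and $G_1,G_2>-1/8$, the conditional mean is at least $3S_t/4-1\ge S_t/2$. By the Chernoff bound, a sum of independent variables in $[0,1]$ with mean $M$ falls below $M/2$ with probability at most $e^{-M/8}$. So $|\xi_t|<S_t/4$ has conditional probability at most $e^{-S_t/16}\le m^{-6}$. This proves the first claim.

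Since $n\le m\ell$, we get $\E|U|\le3m^{-5}\ell$ and $H(U)\le n\,h(3m^{-6})=O(m^{-5}\log m)\,\ell$.
\end{proof}

\subsection{What the Remaining Times Reveal}
We introduce two auxiliary observations of the codeword of transmitter $r$. For each $t$, let
\[
Y_t^\circ\sim V_{\sigma_t}(\cdot|E_r(x_r)_t),\qquad Y_t^*\sim V_0(\cdot|E_r(x_r)_t),
\]
all conditionally independent given $x_r$. For a fixed set $T\subseteq[n]$, define the number
\[
\psi_j(T)=I\big(x_{r,j};\,Y^\circ,(Y_t^*)_{t\in T}\big)\in[0,1].
\]
It is nondecreasing in $T$. The bits of $x_r$ are independent and the observations are memoryless, so~(\ref{eq:user}) gives
\begin{equation}
\label{eq:budget}
\sum_j\psi_j(T)\le I\big(x_r;\,Y^\circ,(Y_t^*)_{t\in T}\big)\le0.03\,\ell+\kappa|T|.
\end{equation}
Below we evaluate the deterministic function $\psi_j$ at random sets.

\begin{lemma}
\label{lem:decoy}
$\displaystyle\E\sum_{j\in A}\psi_j\big(B_{A\setminus\{j\}}\cup U\big)\le\alpha\ell/16$.
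\end{lemma}
\begin{proof}
Given $\omega$, form a set $A'$ of decoys by including each $j\notin A$ independently with probability $\alpha/(1-\alpha)$. Put $D=A\cup A'$. The coordinates then fall independently into $A$, $A'$ and $[\ell]\setminus D$ with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Let
\[
\varphi_j=\psi_j\big(B_{D\setminus\{j\}}\cup U\big).
\]
By monotonicity it suffices to bound $\E\sum_{j\in A}\varphi_j$.

We first treat the decoys. The variable $\varphi_j$ is determined by $\omega$ and $A'\setminus\{j\}$. Conditioning on these gives
\[
\E[\ind\{j\in A'\}\varphi_j]=\frac\alpha{1-2\alpha}\,\E[\ind\{j\notin D\}\varphi_j].
\]
For all $j\notin D$, the set in the definition of $\varphi_j$ is the same, namely $B_D\cup U$. By Lemma~\ref{lem:level}, $\E|B_D|\le2\alpha\sum_td_t\le2^{12}m^{-3}\ell\log m$. Thus~(\ref{eq:budget}) and Lemma~\ref{lem:exception} yield
\begin{equation}
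\label{eq:decoys}
\E\sum_{j\in A'}\varphi_j\le\frac\alpha{1-2\alpha}\big(0.03\,\ell+\kappa\E|B_D|+\kappa\E|U|\big)\le(0.03+o(1))\alpha\ell.
\end{equation}

Next we compare $A$ with $A'$. Put $\epsilon_j=1$ on $A$ and $\epsilon_j=-1$ on $A'$, and let $Z=\sum_{j\in D}\epsilon_j\varphi_j$. Given $D$, the signs are independent and uniform, and each $\varphi_j$ is a function of $U$. Under the product of the conditional laws of $\epsilon$ and $U$, the mean of $e^{vZ}$ is therefore at most $e^{v^2|D|/2}$ for every $v>0$.

The Donsker--Varadhan inequality states that $\E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\E_\nu e^g$. Apply it with $g=vZ$, with $\mu$ the joint conditional law of $(\epsilon,U)$, and with $\nu$ the product law. Averaging over $D$, we obtain
\[
v\,\E Z\le I(\epsilon;U|D)+\tfrac12v^2\E|D|\le H(U)+v^2\alpha\ell.
\]
For $v=1/100$, Lemma~\ref{lem:exception} gives $\E Z\le(0.01+o(1))\alpha\ell$. Adding~(\ref{eq:decoys}) proves the lemma, since $0.04<1/16$.
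\end{proof}

\subsection{Hiding a Decisive Bit}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $\Prb$ be the joint law of $\omega$, $x_r$ and the channel output $Y$, and let $\mathcal E$ be the event of a decoding error. Then $\Prb(\mathcal E)\le\delta$. Define $\Prb_j$ like $\Prb$, except that for $t\in B_j$ the output $Y_t$ is drawn from $Q_{\xi_t}$. Its density with respect to $\Prb$ is
\[
L_j=\prod_{t\in B_j}\frac{dQ_{\xi_t}}{dW_{\xi_t}(\cdot|E_r(x_r)_t)}(Y_t).
\]

\emph{Step 1: errors under $\Prb_j$.} Condition on a value of $\omega$ for which $j$ is decisive, and put $T=B_{A\setminus\{j\}}\cup U$. The message $x_r$ is still uniform. Under $\Prb_j$, the output can be simulated from $(Y^\circ,(Y_t^*)_{t\in T})$:
\begin{itemize}
\item For $t\in B_j$, the output does not depend on $x_r$.
\item For $t\in T\setminus B_j$, the channel $W_{\xi_t}$ is a degraded version of $V_0$.
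\item Every other $t$ lies outside $B_A\cup U$. Hence $|\xi_t|\ge\sigma_t$, and $W_{\xi_t}$ is a degraded version of $V_{\sigma_t}$.
\end{itemize}
So the mutual information between $x_{r,j}$ and $Y$ is at most $\psi_j(T)$. A correct decoder output determines $x_{r,j}$. Fano's inequality and the bound $\log2-h(p)\ge2(1/2-p)^2$ now give
\begin{equation}
\label{eq:fano}
\Prb_j(\mathcal E\,|\,\omega)\ge\frac12-\sqrt{\frac{\psi_j(T)}2}\ge\frac14-\frac{\psi_j(T)}2.
\end{equation}

\emph{Step 2: the cost of changing the measure.} Let $w_j=\sum_{t\in B_j}\big(\kappa_0+\kappa b(E_r(x_r)_t)\big)$, which is a function of $x_r$. By~(\ref{eq:noise}),
\begin{equation}
\label{eq:moments}
\E[L_j|\omega,x_r]=1,\qquad\E[L_j^2|\omega,x_r]\le e^{w_j}.
\end{equation}
By Lemma~\ref{lem:level} and the second inequality in~(\ref{eq:user}),
\[
\sum_j\E w_j=\sum_td_t(\kappa_0+\kappa p_{r,t})\le2^{12}(\kappa+\kappa_0\log m)\,n.
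\]
Set $w=2^{17}(\kappa+\kappa_0\log m)\,n/\ell$. Markov's inequality gives $\sum_j\Prb(w_j>w)\le\ell/32$.

\emph{Step 3: mixing over $j$.} Let $J_j$ indicate that $j$ is decisive and $w_j\le w$. Put $L=\sum_jJ_jL_j$ and $\mu=\alpha\ell/2$. The coordinates are decisive independently of each other and of $x_r$, each with probability $\alpha/2$. Therefore~(\ref{eq:fano}) and Lemma~\ref{lem:decoy} give
\[
\E[L\ind_{\mathcal E}]=\sum_j\Prb_j(\mathcal E,\,J_j=1)\ge\frac\mu4-\frac12\cdot\frac{\alpha\ell}{16}-\frac\alpha2\cdot\frac\ell{32}\ge\frac\mu8.
\]

If $i\ne j$ and $B_i\cap B_j=\emptyset$, then $L_i$ and $L_j$ are independent given $(\omega,x_r)$, so $\E[J_iJ_jL_iL_j]\le\alpha^2/4$. The number of other ordered pairs is at most
\[
\ell+\sum_td_t^2\le\ell+2^{22}m\ell\log^2m\le m^2\ell.
\]
Each of them contributes at most $e^w$, by~(\ref{eq:moments}) and the Cauchy--Schwarz inequality. Hence $\E L^2\le\mu^2+m^2\ell e^w$, and another application of Cauchy--Schwarz yields
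\[
\mu^2/64\le\Prb(\mathcal E)\,\E L^2\le\delta\,(\mu^2+m^2\ell e^w).
\]
Since $\delta\le1/128$, we conclude that $e^w\ge\ell/(512\,m^{10}\delta)\ge\ell/(m^{11}\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Repeating a code $v$ times and taking a majority of the decoded blocks gives error at most $(4\delta(1-\delta))^{v/2}$. For $\delta\le1/3$ and a large absolute constant $v$, this is at most $\delta/128$. So we may assume $\delta\le1/128$. Put
\[
m=\min\big\{R,\lfloor(\ell/\delta)^{1/22}\rfloor\big\}.
\]

Suppose that $m\ge m_0$. Condition c) gives $\Lambda(m)\le100\kappa(\log m)/m$. If~(\ref{eq:short}) holds, Proposition~\ref{prop:converse} gives $\kappa n\ge2^{-18}\ell\log(\ell/\delta)$. If it fails, then $n\ge\ell m/(10^4\kappa\log m)$. This also suffices, since either $m=R$ or $m/\log m$ is at least an absolute constant times $\log(\ell/\delta)$.

If $m<m_0$, the minimum in the theorem is bounded in terms of $\kappa$. Give all transmitters but one constant messages for which $f$ determines the remaining bit. The code then conveys $\ell$ bits through degraded versions of $V_0$, and Fano's inequality gives $\kappa n\ge(1-\delta)\ell\log2-h(\delta)\ge\ell/2$.
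\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Both converse statements follow from Theorem~\ref{thm:main}. By condition d), each transmitter has capacity bounded away from zero when the others send $0$. Time division therefore delivers all messages at rate $\Omega(1/R)$.

For the disjunction, let each transmitter repeat each bit $v$ times, sending ``on'' for $1$. The receiver compares the frequency of the event in d) with $(\tau_0+\tau_1)/2$. By Hoeffding's inequality, the block error is at most $\ell\exp(-v(\tau_1-\tau_0)^2/2)$, so $v=O(\log(\ell/\delta))$ suffices.
\end{proof}

\begin{remark}
Common randomness does not avoid the converse. The proof of Proposition~\ref{prop:converse} uses only the average error under one of $m$ message distributions, indexed by $r$, which can be chosen independently of the code. Fix the randomness so that the mean of these $m$ errors is at most $\delta$. Since at least $m/3$ indices satisfy~(\ref{eq:user}), one of them has error at most $3\delta$.
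\end{remark}

\begin{remark}
Feedback does avoid it. If everyone sees the output, the transmitters can take turns and announce only the positions of ones not yet announced, as in~\cite{GK}. If they announce $k_1,\dots,k_R$ positions, then $\sum_rk_r\le\ell$. The descriptions take $\sum_r\log\binom\ell{k_r}+O(R\log\ell)\le\ell\log(eR)+O(R\log\ell)$ nats, and can be sent in coded packets of about $\sqrt\ell$ bits. This gives rate $\Omega(1/\log R)$. By Corollary~\ref{cor:main}, feedback thus increases the disjunction capacity of an interference-limited channel by a factor $\Omega(R/\log^2R)$.
\end{remark}

\section{Computing over OR, Poisson and Fading Channels}
\label{sec:examples}

\begin{prop}
The following channels are interference-limited, so Theorem~\ref{thm:main} and Corollary~\ref{cor:main} apply to them.
\begin{enumerate}
\item The OR of binary inputs, observed with positive false alarm and miss probabilities whose sum is less than $1$.
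\item The Poisson channel $Y\sim\mathrm{Poi}(d+P\sum_rX_r)$, with $X_r\in[0,1]$ and $d,P>0$.
\item The fading channel $Y=\sum_rH_rX_r+Z$, with complex inputs satisfying $|X_r|^2\le P$, where $P>0$. Here $Z\sim\mathcal{CN}(0,1)$ and $H_r\sim\mathcal{CN}(\bar h,\theta^2)$ with $\theta>0$ are mutually independent, drawn afresh at each use, and unknown to all terminals.
\end{enumerate}
\end{prop}
\begin{proof}
We take $Q_\xi=W_\xi(\cdot|0)$ throughout. Since $I(X;Y)\le\E\,\mathrm{KL}(V_\sigma(\cdot|X)\|V_\sigma(\cdot|0))$, the bound on $\Gamma$ in c) follows from
\begin{equation}
\label{eq:kl}
\mathrm{KL}\big(V_\sigma(\cdot|x)\,\|\,V_\sigma(\cdot|0)\big)\le\kappa b(x)/(1+\sigma).
\end{equation}

1) Let $b(x)=x$. Let $V_0$ be the single-user channel, and let $V_\sigma$ have constant output for $\sigma>0$. The left sides of~(\ref{eq:noise}) and~(\ref{eq:kl}) vanish for $x=0$. They are bounded for $x=1$ because the transition probabilities are positive. Condition d) holds for the event $Y=1$.

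2) Let $b(x)=x$ and $V_\sigma(\cdot|x)=\mathrm{Poi}(v+Px)$, where $v=d+P\sigma$. A larger load is simulated by adding an independent Poisson variable. The left side of~(\ref{eq:kl}) is at most $P^2x^2/v$. At load $\sigma$, the left side of~(\ref{eq:noise}) equals $P^2x^2/(v+Px)$. Condition d) holds for the event $Y\ge1$.

3) Let $b(x)=|x|^2/P$ and $V_\sigma(\cdot|x)=\mathcal{CN}(\bar hx,v+u)$, where $v=1+\theta^2P\sigma$ and $u=\theta^2|x|^2$. If $|\xi|\ge\sigma$, then $W_\xi$ arises from $V_\sigma$ by adding a constant and independent Gaussian noise. The left side of~(\ref{eq:kl}), and that of~(\ref{eq:noise}) at load $\sigma$, equal
\[
\frac{|\bar hx|^2+u}v-\log\Big(1+\frac uv\Big)
\qquad\text{and}\qquad
\frac{2|\bar hx|^2}{v+2u}+\log\frac{(v+u)^2}{v(v+2u)},
\]
respectively. Both are at most $(2|\bar h|^2+\theta^2)|x|^2/v$. For d), let ``on'' be $\sqrt P$. The event $|Y|>1$ has probability $e^{-1}$ if all send $0$. Otherwise its probability is at least $e^{-1/(1+\theta^2P)}$, since shifting a circular Gaussian cannot increase the mass of a centered disk.
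\end{proof}

\begin{remark}
In the third example, take $\bar h=1$. For $\theta=0$, the disjunction capacity is bounded below uniformly in $R$, by Corollary~\ref{cor:subgauss}. For every fixed $\theta>0$, however small, it is $O(\log R/R)$.
\end{remark}

\section{Coding Disjunctions over Counting Channels}
\label{sec:class}

\begin{definition}
A \emph{counting channel} has inputs in $\{0,1\}$ and a real output whose law $W_s$ depends only on the number $s$ of transmitted ones, and not on $R$. It is \emph{monotone} if the $W_s$ have densities $\phi_s$ with respect to a common measure such that
\[
\phi_{s'}(y')\,\phi_s(y)\ge\phi_s(y')\,\phi_{s'}(y)\qquad\text{for all } s<s',\ y<y'.
\]
Its \emph{resolution} at $s$ is $\gamma_s=\sup_T|W_{s+1}(T)-W_s(T)|$, where $T$ ranges over the Borel sets.
\end{definition}

We use two standard consequences of a monotone likelihood ratio~\cite[Section 3.4]{LR}. First, $W_s(T)$ is nondecreasing in $s$ for every upper half-line $T$. Second, $\gamma_s=W_{s+1}(T_s)-W_s(T_s)$ for some upper half-line $T_s$.

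\begin{theorem}
\label{thm:class}
Consider a monotone counting channel for which $\gamma=\lim_{s\to\infty}\gamma_s$ exists. It has good disjunction codes if and only if
\[
\gamma>0\qquad\text{or}\qquad\gamma_s=1\ \text{for some } s.
\]
If neither holds, then $\mathsf{C}(f_R)\to0$ for every sequence of functions $f_R$ on $\{0,1\}^R$ that depend on all their arguments.
\end{theorem}
\begin{proof}
For achievability, split the transmitters into two halves and compute the disjunction of each half in turn. While one half transmits, members of the other can send constant ones. For large $R$, this shifts the count by any fixed amount.

Suppose that $\gamma_s=1$. Then $W_s(T_s)=0$, and $W_{s'}(T_s)=1$ for all $s'>s$. With a shift of $s$, uncoded transmission computes the disjunction of a half without error. The overall rate is $1/2$.

Suppose that $\gamma>0$. Choose $s_0$ with $\gamma_s\ge\gamma/2$ for $s\ge s_0$, and shift by $s_0$. For $s_0\le s<s'$ we have $W_{s'}(T_s)-W_s(T_s)\ge\gamma/2$, so the distribution functions of these laws are pairwise at least $\gamma/2$ apart in the supremum norm. Use the code of Theorem~\ref{thm:code} and repeat each symbol $v$ times. The receiver chooses the feasible count whose distribution function is nearest to the empirical one.

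By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, the empirical distribution function of $v$ samples deviates by $\beta$ or more with probability at most $2e^{-2v\beta^2}$. Each count is therefore wrong with probability at most $\pi=2e^{-v\gamma^2/8}$, independently of the others. For some $v$ depending only on $\gamma$, the bound~(\ref{eq:block}) is at most $2^{-\ell}$. This gives rate at least $1/(16v)$.

Finally, suppose that $\gamma=0$ and that all $\gamma_s<1$. Then $\bar\gamma(\sigma)=\sup_{s\ge\sigma}\gamma_s$ tends to $0$, and $\bar\gamma(0)<1$. Write
\[
W_s=(1-\gamma_s)Q_s+\gamma_sQ_s',\qquad W_{s+1}=(1-\gamma_s)Q_s+\gamma_sQ_s'',
\]
where $(1-\gamma_s)Q_s$ is the common part of the two laws. Let $b(x)=x$, and let $V_\sigma$ be the erasure channel that delivers its input with probability $\bar\gamma(\sigma)$. The decomposition shows that the channel is regular, with $Q_\xi=Q_{|\xi|}$, $\kappa=1$ and $\kappa_0=-\log(1-\bar\gamma(0))$. Moreover,
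\[
\Gamma(\sigma,p)=\bar\gamma(\sigma)\,h(\min\{p,1/2\}).
\]
Treating $S\le\sqrt R$ and $S>\sqrt R$ separately, we find for large $R$ that
\[
\Lambda(R)\le\max\big\{h(R^{-1/2}),\ \bar\gamma(\sqrt R/4)\big\}\longrightarrow0.
\]
Apply Proposition~\ref{prop:converse} with $m=R$ and $\delta=1/128$. For large $\ell$, its conclusion contradicts $n\le R\ell$, so~(\ref{eq:short}) must fail. Hence
\begin{equation}
\label{eq:capacity}
\mathsf{C}(f_R)\le\max\{1/R,\ 100\Lambda(R)\},
\end{equation}
which tends to $0$.
\end{proof}

\begin{cor}
A monotone counting channel with a finite output alphabet has good disjunction codes if and only if $W_s$ and $W_{s+1}$ have disjoint supports for some $s$.
\end{cor}
\begin{proof}
For every upper half-line $T$, the monotone sequence $W_s(T)$ converges. On a finite alphabet this implies that $W_s$ converges in total variation, so $\gamma_s\to0$. Now apply Theorem~\ref{thm:class}.
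\end{proof}

\begin{remark}
The proof of~(\ref{eq:capacity}) does not use monotonicity. It applies in particular to the OR channel followed by any noise that leaves $W_0$ and $W_1$ not mutually singular, such as erasures or one-sided errors. There $\bar\gamma(\sigma)=0$ for $\sigma>0$, so $\Lambda(R)\le h(100(\log R)/R)$ for large $R$, and $\mathsf{C}(f_R)=O(\log^2R/R)$.
\end{remark}

\end{document}
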